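\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\wl}{w_{\mathrm{LCC}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{A phase transition in locality-based coded computation\\ of fixed-degree polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded computation protects a distributed evaluation against straggling servers by querying the function at redundant points. For a degree $d$ polynomial in $m$ variables, $k$ inputs and $s$ stragglers, linear encodings that are fixed in advance need $\min(k(s+1),(k-1)d+s+1)$ workers. Rudow, Rashmi and Guruswami showed that adapting the queries to the inputs saves about a $1/(m+2)$ fraction of these workers when $d=s+1$.

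In this paper, we determine how many inputs it takes for adaptivity to give a substantial saving. Fix $d\ge2$ and let the field be sufficiently large. We present a scheme that uses $k+O(sm^{d-1})$ workers on arbitrary inputs, so that the overhead is additive. We then prove that for $k=o(\min(s,m)\,m^{d-1})$ no scheme, linear or not, saves more than $o(k)$ workers on worst-case inputs. For $k=o(m^{d-1})$ this lower bound holds over every field. Thus, for $s=o(m)$, \textit{the multiplicative overhead survives essentially intact when $k$ is far below $sm^{d-1}$ and disappears when $k$ is far above it.}
\end{abstract}

\section{Introduction}

A computation spread over many servers is only as fast as the slowest server it must wait for. Coded computation~\cite{lee} avoids the wait by assigning redundant tasks, so that the outputs of any $s$ ``stragglers'' can be done without. To evaluate a linear function at $k$ points, $s$ extra workers suffice. Non-linear functions are far more expensive. For polynomials of degree $d$, Lagrange Coded Computing (LCC)~\cite{lcc} uses
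\[
\wl=\min\bigl(k(s+1),\,(k-1)d+s+1\bigr)
\]
workers, and this is optimal among linear schemes whose coefficients do not depend on the inputs.

Rudow, Rashmi and Guruswami~\cite{rrg} introduced a locality-based model in which the queries may depend on the inputs in any way. They proved that $k\frac{m+1}{m+2}(s+1)$ workers suffice for polynomials of degree $s+1$ in $m$ variables, when $m+2$ divides $k$ and the field is large enough. Hence $\wl$ can be beaten. The saving is only a $1/(m+2)$ fraction, however, and the overhead remains multiplicative. This leaves open when adaptivity can remove that overhead. Our contributions are twofold, and both concern a fixed degree $d\ge2$.

First, we design a systematic scheme that uses at most
\[
k+2s\binom{m+d-1}{d-1}
\]
workers over any field with at least $\max(d+1,k+s)$ elements (Theorem~\ref{thm:upper}). It assumes no structure in the inputs. A variant with $d$ times the overhead works over the smaller fields allowed in~\cite{rrg}. Once $k$ is much larger than $sm^{d-1}$, the factor $\frac{m+1}{m+2}(s+1)$ is therefore replaced by $1+o(1)$.

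Second, we show that this many inputs are necessary for any constant-factor saving. If $k=o(\min(s,m)\,m^{d-1})$ and the field has at least $m$ elements, then every scheme needs $\wl-o(k)$ workers on some inputs (Theorem~\ref{thm:many}). If $k=o(m^{d-1})$, the same is true over every field (Theorem~\ref{thm:few}). These bounds are the main part of the paper. The idea is that a list of queries for incompressible inputs, however it was chosen, conceals an input oblivious scheme for almost all of those inputs. For $s=o(m)$ and large fields, the two contributions give the asymptotic number of workers on both sides of the window $k=\Theta(sm^{d-1})$ (Theorem~\ref{thm:transition}).

\section{Background and Related Works}

We use the model of~\cite{rrg}. Throughout, $d\ge2$ and $m,k,s\ge1$ are integers, $\F$ is a field, and $[n]=\{1,\ldots,n\}$. The function class $\Fc$ is either the space $\Pc$ of polynomials on $\F^m$ of total degree at most $d$, or its subspace $\Hc$ of homogeneous polynomials of degree $d$.

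\textbf{Setting:} A master holds input points $X_1,\ldots,X_k\in\F^m$ and chooses queries $Y_1,\ldots,Y_w\in\F^m$, with repetitions allowed. The queries may depend on the inputs but not on the function $f\in\Fc$. Worker $j$ returns $f(Y_j)$ unless it straggles. The queries are \emph{valid for $s$ stragglers} if any $w-s$ of the answers determine $f(X_1),\ldots,f(X_k)$. Since $\Fc$ is a vector space, this means that every $f\in\Fc$ that is nonzero at no more than $s$ of the queries vanishes at all of the inputs.

\begin{definition}[Worker threshold~\cite{rrg}]
The \textbf{worker threshold} $w_{\Fc,k,s}$ is the least $w$ such that every $k$ input points admit $w$ queries that are valid for $s$ stragglers.
\end{definition}

By~\cite[Theorem 1]{rrg}, over a finite field $w_{\Pc,k,s}$ is the computational locality of the Reed-Muller code. Clearly $w_{\Hc,k,s}\le w_{\Pc,k,s}$, so lower bounds need only be proved for $\Hc$. Deleting a query lowers the straggler tolerance by at most one. Hence
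\begin{equation}\label{eq:delete}
w_{\Fc,k,s}\ge w_{\Fc,k,s_0}+s-s_0\qquad(s_0\le s).
\end{equation}
Note also that $\wl=r(k-1)+s+1$, where $r=\min(d,s+1)$.

\subsection{Related Works}

The closest results are those of~\cite{rrg}. For $d=s+1$, and under divisibility and field size conditions, its Theorems 5 and 7 give $w_{\Hc,k,s}\le k\frac{m}{m+1}(s+1)$ and $w_{\Pc,k,s}\le k\frac{m+1}{m+2}(s+1)$. That paper also obtains constant-factor savings for structured inputs, and for arbitrary inputs over a finite field when $k$ is exponential in $m$.

Another option is to interpolate all of $f$ in spite of the stragglers, as with the information super-sets of Deng, Ramkumar and Raviv~\cite{drr}. When $|\F|>d$ this takes at least $\binom{m+d}{d}$ workers, so it helps only for $k=\Omega(m^d)$. Multi-point local decoding of Reed-Muller codes~\cite{cxy} addresses a different problem, with randomized queries to a corrupted codeword. The lower bound of~\cite{lcc} assumes a fixed linear encoding. Bounds on dependencies among powers of linear forms, such as~\cite{liliu}, are expressed through the dimension spanned by the points, which stops growing once $k$ exceeds $m$.

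Our proofs use several known ideas. Lemma~\ref{lem:waring} adapts the recursion of Bia{\l}ynicki-Birula and Schinzel for Waring rank~\cite{bbs,jel}. Lemma~\ref{lem:singleton} is a robust form of the lower bound of~\cite{lcc} and of Randriambololona's product Singleton bound~\cite{rand}. Lemma~\ref{lem:mult} rests on Flanders' argument for spaces of matrices of bounded rank~\cite{flanders}, and Lemma~\ref{lem:tangent} follows the tangent space argument of Cohen and Moshkovitz~\cite{cm}.

\section{Improved Worker Threshold via Parities}

A parity $\sum_i\gamma_if(X_i)$ of the desired outputs is a linear functional of $f$ that the master knows explicitly. We show that every such functional can be obtained from $O(m^{d-1})$ evaluations, no matter how many inputs it involves. The master can then protect the outputs with an ordinary erasure code. Put
\[
G=2\binom{m+d-1}{d-1}.
\]

\begin{lemma}\label{lem:waring}
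If $|\F|>d$, then every linear functional on $\Pc$ is a linear combination of evaluations at no more than $G$ points of $\F^m$.
\end{lemma}

\begin{IEEEproof}
We prove the following claim for $n,j\ge1$ by induction on $n+j$. Let $\ell_1,\ldots,\ell_t$ be nonzero linear forms on $\F^n$, where $t+j\le|\F|$. Then every functional $\phi$ on the forms of degree $j$ is a combination of evaluations at no more than $2\binom{n+j-2}{j-1}$ points, at none of which any $\ell_i$ vanishes.

If $n=1$, a single nonzero point suffices. If $j=1$, then $\phi$ is evaluation at some $v$. As $t<|\F|$, some point $y$ lies on none of the hyperplanes $\ker\ell_i$, and the same is then true of $v+\alpha y$ for some $\alpha\in\F$. These two points suffice.

Now let $n,j\ge2$. There are more than $|\F|$ pairwise non-proportional nonzero linear forms, so we can choose one, $\ell$, that is proportional to no $\ell_i$. Apply the claim in degree $j-1$ to the functional $p\mapsto\phi(\ell p)$ and the forms $\ell_1,\ldots,\ell_t,\ell$. This gives $\phi(\ell p)=\sum_a\alpha_ap(y_a)$. The functional
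\[
f\mapsto\phi(f)-\sum_a\alpha_a\ell(y_a)^{-1}f(y_a)
\]
vanishes on the multiples of $\ell$, so it is a functional on the forms of degree $j$ on $\ker\ell$. Each $\ell_i$ is nonzero on $\ker\ell$, and the claim applies there. The total number of points is at most $2\binom{n+j-3}{j-2}+2\binom{n+j-3}{j-1}=2\binom{n+j-2}{j-1}$.

Finally, homogenization identifies $\Pc$ with the forms of degree $d$ in $x_0,\ldots,x_m$. Use the claim with $n=m+1$, $j=d$, $t=1$ and $\ell_1=x_0$. Evaluation at a point $(y_0,y)$ with $y_0\ne0$ is the functional $f\mapsto y_0^df(y/y_0)$.
\end{IEEEproof}

This leads to the \textbf{parity scheme}.

\textbf{Input}: Points $X_1,\ldots,X_k\in\F^m$, the degree $d$, and the number $s$ of stragglers.

\textbf{Evaluation points}: Renumber the inputs so that the evaluations at $X_1,\ldots,X_{k'}$, as functionals on $\Fc$, form a basis for the span of all $k$ evaluations. Take a systematic Reed-Solomon code of dimension $k'$ and length $k'+s$, with parity coefficients $\gamma_{a,i}$. For each $a\in[s]$, use Lemma~\ref{lem:waring} to express $\phi_a(f)=\sum_{i\le k'}\gamma_{a,i}f(X_i)$ through a group of at most $G$ points. Query $X_1,\ldots,X_{k'}$ and all $s$ groups, using separate workers for separate groups.

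\textbf{Decoding}: Compute $\phi_a(f)$ for each group that has no straggler. Erasure-decode the Reed-Solomon codeword to obtain $f(X_1),\ldots,f(X_{k'})$. The other outputs are linear combinations of these.

\begin{theorem}[Additive overhead]\label{thm:upper}
Let $\Fc\in\{\Pc,\Hc\}$ and $|\F|>d$. If $|\F|\ge k+s$, then
\[
w_{\Fc,k,s}\le\min(k,\dim\Fc)+sG.
\]
If instead $|\F|\ge m+s+1$, then $w_{\Fc,k,s}\le\min(k,\dim\Fc)+sdG$.
\end{theorem}

\begin{IEEEproof}
We have $k'\le\min(k,\dim\Fc)$, and the code exists when $|\F|\ge k+s$. Each straggler erases at most one of the $k'+s$ code symbols, so decoding succeeds.

For the second bound we may assume that $\F$ is finite. Its extension of degree $d$ has at least $(m+1)^d+s\ge k'+s$ elements, and we take the code over that field. Each parity symbol then consists of $d$ functionals over $\F$, so it is computed by a group of at most $dG$ workers.
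\end{IEEEproof}

For $m\ge2$, the second bound covers every field allowed in~\cite[Theorems 5 and 7]{rrg}. As an example of the first, take quadratics in $m=100$ variables with $k=2040$ and $s=1$. LCC uses $4080$ workers, the bound of~\cite{rrg} is $4040$, and interpolating $f$ takes more than $5151$. The parity scheme uses at most $2242$.

\section{Limits of Locality-Based Coded Computation}
\label{sec:lower}

We now show that adaptivity gives little when there are fewer inputs. In Section~\ref{sec:products}, we bound the number of workers when the code defined by the queries nearly contains a product of $d$ large codes. In Section~\ref{sec:hard}, we choose inputs whose coordinates have no short description. In Section~\ref{sec:descent}, we construct the required product for such inputs and obtain a lower bound over every field. In Section~\ref{sec:many}, we extend its range by a factor of order $\min(s,m)$.

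\subsection{Products of Codes}
\label{sec:products}

Let $L=k+w$, and let $Z$ be the $m\times L$ matrix with columns $X_1,\ldots,X_k,Y_1,\ldots,Y_w$. We write $X$ for its first $k$ columns, and refer to the input coordinates and the query coordinates of a word of length $L$. Let $\E$ be an extension field of $\F$, and let $R\subseteq\E^L$ be the span of the rows of $Z$.

Words are multiplied coordinatewise, and $\one$ is the all-ones word. For subspaces $A,B\subseteq\E^L$, let $AB$ be the span of all products $ab$ with $a\in A$ and $b\in B$. Powers are defined accordingly, with $A^0=\langle\one\rangle$. We also write
\[
(B:A)=\{v\in\E^L\mid vA\subseteq B\},\qquad \dim(A\mid B)=\dim(A+B)-\dim B.
\]
Let $\pi:\E^L\to\E^k$ be the projection to the input coordinates. The \emph{deficiency} of a subspace $C$ is $\df(C)=k-\dim\pi(C)$. If $C\subseteq K$, then $\df(C)\le\df(K)+\dim K/C$.

The code $R^d$ is spanned by the evaluation vectors of the polynomials in $\Hc$. Validity says that on this code the input coordinates are linear functions of any $w-s$ query coordinates, a property that survives field extension. So for valid queries, every word of $R^d$ with at most $s$ nonzero query coordinates is zero on the input coordinates.

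One can view a code of deficiency zero as a linear encoder for the $k$ inputs. An inclusion $C_1\cdots C_d\subseteq R^d$ then gives an input oblivious scheme for multiplying $d$ arguments, each with its own encoder. The next lemma tolerates small losses in both conditions.

\begin{lemma}\label{lem:singleton}
Let the queries be valid for $\Hc$ and $s$ stragglers. Let $C_1,\ldots,C_d\subseteq\E^L$ have deficiency at most $\Delta$, and let $\dim(C_1\cdots C_d\mid R^d)\le\tau$ for an integer $\tau$. If $r\in[d]$ and $(r-1)(\tau+1)\le s$, then
\[
w\ge r(k-d\Delta-\tau).
\]
\end{lemma}

\begin{IEEEproof}
Choose an information set of each $\pi(C_l)$, and let $I$ be their intersection. Then $|I|\ge k-d\Delta$. After passing to subspaces, we may assume that each $C_l$ restricts bijectively onto $\E^I$. For $l=1,\ldots,r$ in turn, let $S_l$ be an information set of the restriction of $C_l$ to the query coordinates outside $S_1\cup\cdots\cup S_{l-1}$. These sets are disjoint, so it suffices to show that $|S_l|\ge|I|-\tau$ for each $l$.

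Suppose this fails for some $l$. The words of $C_l$ that vanish on $S_l$ form a space of dimension at least $\tau+1$, and they vanish on all query coordinates outside $S_1\cup\cdots\cup S_{l-1}$. Choose a set $I_0\subseteq I$ of size $\tau+1$, and words $v_{l,i}$ in this space for $i\in I_0$, that restrict to the unit vectors on $I_0$.

For $j<l$, the code $C_j$ restricts onto $\E^{S_j}$. It is therefore spanned by words with at most one nonzero coordinate in $S_j$. Let $v_{j,i}$ be such a word that is nonzero at $i$. For $j>l$, let $v_{j,i}$ be any word of $C_j$ that is nonzero at $i$.

The $\tau+1$ products $v_{1,i}\cdots v_{d,i}$ are linearly independent on $I_0$, and each has at most $l-1$ nonzero query coordinates. Some nontrivial combination of them lies in $R^d$. It is nonzero on $I_0$ and has at most $(r-1)(\tau+1)\le s$ nonzero query coordinates. This contradicts validity.
\end{IEEEproof}

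\begin{remark}\label{rem:small}
If $k\le m$, then linearly independent inputs give $\df(R)=0$. Lemma~\ref{lem:singleton} with $C_l=R$, $r=\min(d,s+1)$ and $r-1$ stragglers, together with \eqref{eq:delete}, yields $w_{\Hc,k,s}\ge\wl$.
\end{remark}

When $k$ is much larger than $m$, the code $R$ is too small to serve as $C_l$. We will enlarge the factors of $R^d$ one at a time. The main tool is that, after a small loss in one factor of a product, a few elements can stand in for the whole of the other factor.

\begin{lemma}\label{lem:mult}
Let $|\E|>L$, let $P,W,D\subseteq\E^L$ be subspaces with $\dim(PW\mid D)\le\rho$, and let $t\ge1$ be an integer. There are \emph{multipliers} $a_1,\ldots,a_t\in W$ such that the spaces
\[
D^-=D+\sum_{i<t}a_iP,\qquad D^+=D^-+a_tP,\qquad P'=P\cap(D^-:\langle a_t\rangle)
\]
satisfy $\dim P/P'\le2\rho/t$ and $P'W\subseteq D^+$. If $W$ has a basis in $\F^L$, then $a_1,\ldots,a_{t-1}$ can be taken in $\F^L$.
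\end{lemma}

\begin{IEEEproof}
Fix a basis of $W$, in $\F^L$ if possible, and let $\Omega$ be the set of its combinations with coefficients in $\{0,1\}$. Choose $a_1,\ldots,a_{t-1}\in\Omega$ in turn, each maximizing $\dim(D+\sum_{j\le i}a_jP)$. The best available gain in dimension never increases, and $t$ such steps would gain at most $\rho$ in total. Hence the map
\[
\mu_u:P\to\E^L/D^-,\qquad p\mapsto up,
\]
has rank at most $\rho/t$ for every $u\in\Omega$.

Choose $a_t\in W$ so that $\mu_{a_t}$ has the largest possible rank $\delta$. Then $P'=\ker\mu_{a_t}$ has codimension $\delta$ in $P$. If $\delta>0$, some $\delta\times\delta$ minor of $\mu_u$ is a nonzero polynomial of degree $\delta$ in the coordinates of $u$. At each point of $\Omega$ it vanishes with multiplicity at least $\delta-\rho/t$, since after constant row operations that many of its rows vanish there. By~\cite[Lemma 8]{dkss}, the average multiplicity of a nonzero polynomial of degree $\delta$ on a grid $S^n$ is at most $\delta/|S|$. Taking $S=\{0,1\}$ gives $\delta\le2\rho/t$.

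It remains to show that $\mu_u(p)$ lies in the image of $\mu_{a_t}$ for all $p\in P'$ and $u\in W$. Suppose not, and choose $p_1,\ldots,p_\delta$ with independent images under $\mu_{a_t}$. The vectors $\mu_u(p)$ and $\mu_{a_t+zu}(p_i)$, $i\in[\delta]$, are independent at $z=0$. A minor that witnesses this has degree at most $\delta<L$ in $z$, so they are also independent at some nonzero $z\in\E$. Since $\mu_{a_t+zu}(p)=z\mu_u(p)$, the map $\mu_{a_t+zu}$ has rank greater than $\delta$. This is a contradiction.
\end{IEEEproof}

\subsection{Incompressible Input Points}
\label{sec:hard}

If $\F$ is finite, we now let $\E$ be its extension of some degree $e$, to be chosen later. If $\F$ is infinite, we let $\E$ be its algebraic closure and put $e=1$.

\begin{definition}[Lists and formulas]
A \textbf{list} is a tuple of variables, each declared to range over $\F^L$ or over $\E^L$. These have cost $1$ and $e$ respectively, and the \textbf{cost} of the list is the total. A \textbf{formula} is a fixed finite expression that builds a subspace of $\E^L$ from the spans of the variables and of $\one$, using sums, intersections, products and the operation $(\,\cdot:\cdot\,)$.
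\end{definition}

Given an integer $T\ge3$ with $T^{2d+1}\le m$, put
\[
M=T^{d+1},\qquad n_0=\lfloor m/T^{2d+1}\rfloor,\qquad n_l=n_0T^l\quad(l\in[d]).
\]
Since $Mn_d\le m$, we can fix $M$ disjoint \emph{blocks} of $n_d$ rows each. Once a block is specified, $V_l\subseteq R$ denotes the span of its first $n_l$ rows in $Z$.

The next lemma says that, for suitable inputs, a subspace containing many more rows than it costs to describe must have small deficiency. This holds in at least one block even if all blocks share a long list.

\begin{lemma}\label{lem:hard}
Let $\kappa\ge d$. For $l\in[d]$, let $\Psi_l(g,h)$ be a formula in a shared list $g$ of cost at most $\kappa Mn_0$ and a list $h$ of cost at most $\kappa n_{l-1}$. Then there is $X\in\F^{m\times k}$ such that, for every value of $g$, some block is \emph{good} in the following sense. For all $l$ and $h$, if $\pi(\Psi_l(g,h))$ contains the first $n_l$ rows of that block of $X$, then
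\[
\df(\Psi_l(g,h))\le3\kappa L/T.
\]
\end{lemma}

\begin{IEEEproof}
If $X$ fails, then for some $g$ each block $\beta$ has a violating pair $(l_\beta,h_\beta)$. Fix one of the $d^M$ possible sequences $(l_\beta)$, and put $\nu=\sum_\beta n_{l_\beta-1}\ge Mn_0$. The lists $g,h_1,\ldots,h_M$ have total cost at most $2\kappa\nu$. Once their values are fixed, each of $T\nu$ specified rows of $X$ is confined to a known subspace of $\E^k$ of codimension more than $3\kappa L/T$.

Suppose that $|\F|=q$ is finite. A subspace of $\E^k$ of dimension $j$ contains at most $q^j$ vectors of $\F^k$. So the number of matrices $X$ that fail with this sequence is at most
\[
q^{2\kappa\nu L}\,q^{mk-3\kappa\nu L}\le2^{-dM}q^{mk}.
\]
As $d^M<2^{dM}$, some $X$ does not fail.

Suppose that $\F$ is infinite, and let all variables and all entries of $X$ range over the algebraically closed field $\E$. Membership in the value of a formula and bounds on its deficiency are first-order conditions, because a word in a product of subspaces is a sum of at most $L$ products. The violating tuples $(g,h_1,\ldots,h_M,X)$ therefore form a constructible set. By the first paragraph, its dimension is at most $2\kappa\nu L+mk-3\kappa\nu L<mk$. Hence the failing matrices lie in finitely many proper subvarieties of $\E^{m\times k}$, and these do not cover $\F^{m\times k}$.
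\end{IEEEproof}

\subsection{Extracting an Input Oblivious Scheme}
\label{sec:descent}

We next construct the codes $C_l$, each of small codimension in a cheaply described space $K_l$ that contains many rows. The construction keeps track of an error dimension that starts below $L$ and is divided by at least $n_0/2$ in each of $d-1$ steps. This is where the scale $m^{d-1}$ arises. The present section needs only the case $\sigma=1$ and $\Lambda=\langle\one\rangle$ of the lemma; the general case is used in Section~\ref{sec:many}.

\begin{lemma}\label{lem:descent}
Let $\sigma\ge1$ be an integer, and suppose that
\begin{equation}\label{eq:params}
|\E|>L,\qquad n_0\ge e\max(T,\sigma),\qquad L\le\sigma(n_0/2)^{d-1}.
\end{equation}
There are formulas $\Psi_1,\ldots,\Psi_d$, depending only on the numerical parameters, that meet the cost bounds of Lemma~\ref{lem:hard} with $\kappa=d+3$, such that $\Psi_d$ involves only $g$ and the following holds.

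For every $Z\in\F^{m\times L}$ and every subspace $\Lambda\subseteq\E^L$, there is a value of $g$ with this property. For every block and every $\sigma$-dimensional subspace $U\subseteq\Lambda$, there are lists $h_l$, subspaces $C_l\subseteq K_l=\Psi_l(g,h_l)$ for $l\in[d]$, and a nonzero $\lambda\in U$ such that
\begin{equation}\label{eq:output}
V_l\subseteq K_l,\qquad \dim K_l/C_l\le2dL/T,\qquad \lambda C_1\cdots C_d\subseteq\Lambda R^d.
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{The shared list.} Choose a subspace $\Lambda_0\subseteq\Lambda$ and a space $B$ spanned by rows of $Z$ to maximize
\[
\dim(\Lambda_0B^{d-1})-\frac{L}{Mn_0}\,(e\dim\Lambda_0+\dim B),
\]
and put $P=\Lambda_0B^{d-1}$. Comparison with the pair $(0,0)$ gives $e\dim\Lambda_0+\dim B\le Mn_0$. Note that $Mn_0=T^2n_{d-1}$. For every block and every $U$, comparison with the pair $(\Lambda_0+U,B+V_{d-1})$ gives
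\begin{equation}\label{eq:pin}
\dim(UV_{d-1}^{d-1}\mid P)\le\frac{L(e\sigma+n_{d-1})}{Mn_0}\le\frac{2L}{T^2}.
\end{equation}
Apply Lemma~\ref{lem:mult} to $(P,R,0)$ with $\rho=L$ and $t=T^2$, obtaining $P'$ and $D^+\subseteq PR$. Define $D_{d-1}=P'$ and $Q_{d-1}=K_d=(D^+:P')$. Then
\begin{equation}\label{eq:start}
R\subseteq K_d,\qquad D_{d-1}Q_{d-1}\subseteq\Lambda R^d,\qquad \dim P/D_{d-1}\le2L/T^2.
\end{equation}
Let $g$ consist of bases of $\Lambda_0$ and $B$, padded with zeros to lengths $\lfloor Mn_0/e\rfloor$ and $Mn_0$, and of the $T^2$ multipliers. Its cost is at most $3Mn_0$. Both $D_{d-1}$ and $Q_{d-1}=K_d$ are given by fixed formulas in $g$.

\emph{Lowering the degree.} Fix a block and $U$. Put $\rho_{d-1}=4L/T^2$ and $\rho_{l-1}=2\rho_l/n_{l-1}$, so that $\rho_l\le4L/T^2$ for all $l$. We construct spaces $D_l$ and $Q_l$ for decreasing $l$, maintaining
\begin{equation}\label{eq:inv}
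\dim(UV_l^l\mid D_l)\le\rho_l.
\end{equation}
For $l=d-1$, this follows from \eqref{eq:pin} and \eqref{eq:start}.

Suppose that \eqref{eq:inv} holds for some $l\ge1$. Since $V_{l-1}\subseteq V_l$, Lemma~\ref{lem:mult} applies to $(UV_{l-1}^{l-1},V_l,D_l)$ with $\rho=\rho_l$ and $t=n_{l-1}$. We take all multipliers but the last in $\F^L$. The lemma gives a subspace $P'_l$ of codimension at most $\rho_{l-1}$ in $UV_{l-1}^{l-1}$, and a space $D_l^+\supseteq D_l$, with
\[
P'_lV_l\subseteq D_l^+,\qquad \dim D_l^+/D_l\le\rho_l.
\]
Apply Lemma~\ref{lem:mult} a second time, to $(Q_l,P'_l,0)$ with $\rho=L$ and $t=T$. Let $A_l\subseteq P'_l$ be the span of these $T$ multipliers. The lemma gives $Q_{l-1}\subseteq Q_l$ with
\[
\dim Q_l/Q_{l-1}\le2L/T,\qquad P'_lQ_{l-1}\subseteq A_lQ_l.
\]
Now define
\[
K_l=(D_l^+:A_l),\qquad C_l=(D_l:A_l),\qquad D_{l-1}=(A_lQ_l:Q_{l-1}).
\]
We have $P'_l\subseteq D_{l-1}$, which proves \eqref{eq:inv} for $l-1$. We have $A_lV_l\subseteq D_l^+$, so $V_l\subseteq K_l$. Multiplication by the $T$ multipliers maps $K_l$ to $(D_l^+/D_l)^T$ with kernel $C_l$, so $\dim K_l/C_l\le T\rho_l\le4L/T\le2dL/T$. Finally,
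\begin{equation}\label{eq:chain}
D_{l-1}Q_{l-1}C_l\subseteq A_lQ_lC_l\subseteq D_lQ_l.
\end{equation}

\emph{Degree zero.} By \eqref{eq:params} and $T\ge3$,
\[
\dim(U\mid D_0)\le\rho_0\le\frac{4L}{T^2}\Bigl(\frac{2}{n_0}\Bigr)^{d-1}<\sigma.
\]
So $U\cap D_0$ contains a nonzero word $\lambda$. Put $C_d=Q_0$, which has codimension at most $2(d-1)L/T$ in $K_d$. Using \eqref{eq:chain} for $l=1,\ldots,d-1$ and then \eqref{eq:start}, we obtain
\[
\lambda C_1\cdots C_d\subseteq D_0Q_0C_1\cdots C_{d-1}\subseteq D_{d-1}Q_{d-1}\subseteq\Lambda R^d.
\]

\emph{The cost of $K_l$ for $l<d$.} The spaces $Q_{j-1}$ and $D_{j-1}$ are given by fixed formulas in $Q_j$ and the $T$ multipliers that span $A_j$. In particular, their description does not involve $V_j$ or $P'_j$. So $D_l$ and $A_l$ are described by $g$ and at most $(d-1)T$ further words, of cost at most $(d-1)eT\le(d-1)n_0$. To describe $D_l^+$ we add a basis of $U$, the first $n_{l-1}$ rows of the block in $Z$, and the $n_{l-1}$ multipliers of the first application at level $l$. These cost at most $e\sigma$, $n_{l-1}$ and $n_{l-1}-1+e$ respectively. Altogether, $h_l$ has cost at most $(d+3)n_{l-1}$.
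\end{IEEEproof}

Combining these lemmas gives the first lower bound.

\begin{theorem}[Lower bound over every field]\label{thm:few}
For each $d\ge2$ there is a constant $c>0$ such that the following holds over every field, for $\Fc\in\{\Pc,\Hc\}$, all $m,k,s\ge1$ and all $0<\eps<1$. If $k\le(c\,\eps^{2d+2}m)^{d-1}$, then
\[
w_{\Fc,k,s}\ge\wl-\eps k.
\]
\end{theorem}

\begin{IEEEproof}
Let $r=\min(d,s+1)$ and $w=w_{\Hc,k,r-1}$. By \eqref{eq:delete}, it suffices to prove that $w\ge rk-\eps k$. Replication gives $w\le rk$, so $L=k+w\le(d+1)k$.

Put $T=\lceil15d^4/\eps\rceil$ and $y=L^{1/(d-1)}$. If $\F$ is finite, take $e=\lceil\log_2(L+1)\rceil$. In either case, $|\E|>L$ and $e\le1+\log_2L\le dy$. Since $d+1\le3^{d-1}$, we have $y\le3c\,\eps^{2d+2}m$. For $c$ small enough in terms of $d$, this gives $m\ge2dT^{2d+2}y$. Hence $n_0\ge dTy\ge\max(eT,2y)$, and \eqref{eq:params} holds with $\sigma=1$.

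Take the formulas of Lemma~\ref{lem:descent}, the inputs $X$ that Lemma~\ref{lem:hard} provides for them, and $w$ queries for $X$ that are valid for $r-1$ stragglers. Apply Lemma~\ref{lem:descent} with $\Lambda=U=\langle\one\rangle$, in a block that is good for the resulting $g$. Then $C_1\cdots C_d\subseteq R^d$, and for every $l$,
\[
\df(C_l)\le\frac{3(d+3)L}{T}+\frac{2dL}{T}\le\frac{15d^2k}{T}.
\]
Lemma~\ref{lem:singleton} with $\tau=0$ gives $w\ge rk-15d^4k/T\ge rk-\eps k$.
\end{IEEEproof}

\subsection{Many Stragglers}
\label{sec:many}

For constant $s$, Theorems~\ref{thm:upper} and~\ref{thm:few} already meet at the scale $m^{d-1}$. We now show that the factor $s$ in the scale $sm^{d-1}$ is also necessary for $s\le m$. We apply Lemma~\ref{lem:descent} to the dual code $\Lambda=(R^d)^\perp$. Every $\sigma$-dimensional space of parity checks then contains a nonzero check that annihilates a product of large codes. That product depends on the check, and the following lemma lets us find one product that serves almost all checks.

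\begin{lemma}\label{lem:tangent}
Let $\E$ be algebraically closed, or finite with $|\E|\ge L^2$. Let $\Lambda,K,H$ be finite-dimensional spaces over $\E$ with $\dim\Lambda\ge\sigma$ and $\dim K\le L$, and let the linear maps $\mu_\lambda:K\to H$ depend linearly on $\lambda\in\Lambda$. Suppose that every $\sigma$-dimensional subspace of $\Lambda$ contains a nonzero $\lambda$ for which $\mu_\lambda$ has rank at most $\delta$.

Then, after extending scalars to the algebraic closure, there are subspaces $\Lambda'\subseteq\Lambda$ of codimension at most $2\sigma$, $K'\subseteq K$ of codimension at most $\delta$, and $H'\subseteq H$ of dimension at most $\delta$, such that $\mu_\lambda(K')\subseteq H'$ for all $\lambda\in\Lambda'$.
\end{lemma}

\begin{IEEEproof}
Over the algebraic closure, the $\lambda$ with $\operatorname{rank}\mu_\lambda\le\delta$ form a cone $\mathcal{Z}$, cut out by minors of degree at most $L$. Let $j$ be its codimension. If $\E$ is algebraically closed, then $j<\sigma$, since otherwise a general $\sigma$-dimensional subspace would meet $\mathcal{Z}$ only in $0$.

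If $\E$ is finite, averaging over the $\sigma$-dimensional subspaces shows that $\mathcal{Z}$ contains at least an $|\E|^{-\sigma}$ fraction of $\Lambda$. By~\cite[Lemma 4.2]{cm}, a variety of codimension $j$ that is cut out by polynomials of degree at most $L$ contains at most an $(L/|\E|)^j$ fraction of the $\E$-points of the ambient space. As $L/|\E|\le|\E|^{-1/2}$, we get $j\le2\sigma$.

Take an irreducible component of $\mathcal{Z}$ of codimension $j$, and a point $\lambda_*$ on it at which the rank attains its maximum $\delta_*\le\delta$. Let $\Lambda'$ be the Zariski tangent space of the component at $\lambda_*$. Its codimension is at most $j$. The minors of size $\delta_*+1$ vanish on the component, so their differentials at $\lambda_*$ vanish on $\Lambda'$. In bases where $\mu_{\lambda_*}=\left(\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right)$, these differentials include every entry of the lower right block of $\mu_\lambda$. So we may take $K'$ and $H'$ to be the kernel and the image of $\mu_{\lambda_*}$.
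\end{IEEEproof}

\begin{theorem}[Lower bound for many stragglers]\label{thm:many}
For each $d\ge2$ there is a constant $c'>0$ such that the following holds for $\Fc\in\{\Pc,\Hc\}$, all $m,k,s\ge1$ and all $0<\eps<1$. If $|\F|\ge m$ and $k\le(c'\eps^{8d+8})^d\min(s,m)\,m^{d-1}$, then
\[
w_{\Fc,k,s}\ge\wl-\eps k.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Parameters.} Put $\theta=\lceil34d^4/\eps\rceil$, $T=\theta^4$ and $\eta=c'\eps^{8d+8}$. Choose $c'\le c$, depending only on $d$, so that $\eta\le1/(4dT^{2d+2})$. In particular, $\eta\le\eps/(20d)$. The hypothesis and $k\ge1$ give $\eta m\ge1$. By Remark~\ref{rem:small} and Theorem~\ref{thm:few}, we may assume that $k>m$ and $k>(\eta m)^{d-1}$. Then
\[
\sigma:=\bigl\lceil k/(\eta m)^{d-1}\bigr\rceil\le2\eta\min(s,m)\le2\eta k.
\]
Let $s_0=3d\sigma\le s$ and $w=w_{\Hc,k,s_0}$. We will prove that
\begin{equation}\label{eq:goal}
w\ge dk-\eps k/2-2d\sigma.
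\end{equation}
By \eqref{eq:delete}, this gives $w_{\Hc,k,s}\ge dk+s-\eps k/2-5d\sigma\ge\wl-\eps k$.

We may assume that $w\le dk$, so that $L\le(d+1)k\le m^d$. If $\F$ is finite, take $e=2d$, which makes $|\E|\ge L^2$. The choice of $\eta$ gives $n_0\ge2dT\eta m$. Hence $n_0\ge e\max(T,\sigma)$ and $L\le\sigma(3\eta m)^{d-1}\le\sigma(n_0/2)^{d-1}$. Thus \eqref{eq:params} holds.

Let $\Psi_l$ be the formulas of Lemma~\ref{lem:descent}. Obtain $X$ by applying Lemma~\ref{lem:hard} to the formulas $\bigcap_{i=1}^{\theta^2}\Psi_l(g,h^{(i)})$, with $\kappa=(d+3)\theta^2$. Fix $w$ queries for $X$ that are valid for $s_0$ stragglers. It suffices to find codes $C_l$, over some extension of $\E$, with
\begin{equation}\label{eq:want}
\df(C_l)\le\frac{(5d+11)L}{\theta},\qquad\dim(C_1\cdots C_d\mid R^d)\le2\sigma.
\end{equation}
Indeed, the first bound is at most $17d^2k/\theta$, and $(d-1)(2\sigma+1)\le s_0$. So Lemma~\ref{lem:singleton} with $r=d$ and $\tau=2\sigma$ gives \eqref{eq:goal}.

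\emph{A few representative checks.} Let $\Lambda=(R^d)^\perp$. If $\dim\Lambda<\sigma$, then $C_l=\E^L$ satisfies \eqref{eq:want}. Otherwise, take the list $g$ that Lemma~\ref{lem:descent} gives for $\Lambda$, and fix a block that is good for $g$. This fixes $K_d$. Let $\Gamma$ be the set of nonzero $\lambda\in\Lambda$ for which \eqref{eq:output} holds with some lists $h_l$ and some subspaces $C_l$. The set $\Gamma$ meets every $\sigma$-dimensional subspace of $\Lambda$.

Choose $\lambda_1,\ldots,\lambda_{\theta^2}\in\Gamma$ in turn, each maximizing $\dim\sum_{j\le i}\lambda_jK_d$, and put $N=\sum_i\lambda_iK_d$. The gains do not increase and their sum is at most $L$. So for every $\lambda\in\Gamma$, multiplication by $\lambda$ has rank at most $L/\theta^2$ as a map $K_d\to\E^L/N$.

Let $C_l^{(i)}\subseteq K_l^{(i)}$ be the spaces in \eqref{eq:output} for $\lambda_i$, and put $C_l^*=\bigcap_iC_l^{(i)}$ for $l<d$. Since the block is good, $K_d$ and each $\bigcap_iK_l^{(i)}$ have deficiency at most $3(d+3)L/\theta^2$. The codimension of $C_l^*$ in $\bigcap_iK_l^{(i)}$ is at most $\theta^2\cdot2dL/T$. Therefore
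\begin{equation}\label{eq:star}
\df(K_d)\le(3d+9)L/\theta^2,\qquad\df(C_l^*)\le(5d+9)L/\theta^2.
\end{equation}
The space $N_0=\sum_i\lambda_iC_d^{(i)}$ has codimension at most $2dL/\theta^2$ in $N$. Every word of $\Lambda R^d$ has coordinate sum zero, so \eqref{eq:output} gives
\begin{equation}\label{eq:null}
N_0\,C_1^*\cdots C_{d-1}^*\subseteq\one^\perp.
\end{equation}

\emph{Passing to almost all checks.} Apply Lemma~\ref{lem:tangent} to the multiplication maps $K_d\to\E^L/N$, and extend all spaces to the algebraic closure. We obtain $\Lambda'\subseteq\Lambda$ of codimension at most $2\sigma$, $K'\subseteq K_d$ of codimension at most $L/\theta^2$, and $N'\supseteq N$, with
\[
\Lambda'K'\subseteq N',\qquad\dim N'/N_0\le(2d+1)L/\theta^2.
\]
Apply Lemma~\ref{lem:mult} to $(C_1^*,\Lambda',0)$ with $\rho=L$ and $t=\theta$. Let $A\subseteq\Lambda'$ be the span of the multipliers. We get $C_1\subseteq C_1^*$ of codimension at most $2L/\theta$ with $\Lambda'C_1\subseteq AC_1^*$. Put
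\[
C_l=C_l^*\quad(1<l<d),\qquad C_d=K'\cap(N_0:A).
\]
As $AK'\subseteq N'$, we have $\dim K'/C_d\le\theta\dim N'/N_0\le(2d+1)L/\theta$. Together with \eqref{eq:star}, these estimates give the first part of \eqref{eq:want}. By \eqref{eq:null},
\[
\Lambda'C_1\cdots C_d\subseteq(AC_d)\,C_1^*\cdots C_{d-1}^*\subseteq N_0\,C_1^*\cdots C_{d-1}^*\subseteq\one^\perp.
\]
Hence $C_1\cdots C_d$ lies in $(\Lambda')^\perp$, which contains $R^d$ with codimension at most $2\sigma$. This is the second part of \eqref{eq:want}.
\end{IEEEproof}

\section{The Transition in the Worker Threshold}

The upper and lower bounds combine as follows.

\begin{theorem}[Phase transition]\label{thm:transition}
Fix $d\ge2$ and $\Fc\in\{\Pc,\Hc\}$. Let $m\to\infty$, and let $k$, $s$ and $\F$ vary with $m$ so that $1\le s=o(m)$ and $|\F|\ge dk+m+s$. Then
\[
w_{\Fc,k,s}=
\begin{cases}
\min\bigl(k(s+1),(k-1)d+s+1\bigr)-o(k)&\text{if }k/(sm^{d-1})\to0,\\[2pt]
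(1+o(1))\min(k,\dim\Fc)&\text{if }k/(sm^{d-1})\to\infty.
\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
In the first case, Theorem~\ref{thm:many} gives the lower bound. The bound $w_{\Fc,k,s}\le\wl$ holds whenever $|\F|\ge(k-1)d+s+1$, by LCC and replication (see~\cite{lcc} and~\cite[Theorem 2]{rrg}).

In the second case, $\dim\Fc=\Theta(m^d)$, so $sG=o(\min(k,\dim\Fc))$ and Theorem~\ref{thm:upper} gives the upper bound. Since $|\F|>d$, the evaluation functionals span the dual of $\Fc$. We can therefore choose inputs that give $\min(k,\dim\Fc)$ independent functionals. These must lie in the span of the functionals of the queries, which gives the lower bound.
\end{IEEEproof}

In particular, take the case $d=s+1$ of~\cite{rrg} with $s$ fixed. The optimal number of workers per input tends to $s+1$ when $k=o(m^{s})$, and it tends to $1$ when $k/m^{s}\to\infty$ and $k\le\dim\Fc$.

\subsection{Coded Computation with Byzantine Workers}

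Suppose that up to $b$ workers may return wrong answers, in addition to the $s$ stragglers. Two functions can produce the same received answers exactly when their values differ at no more than $s+2b$ queries. So decoding is possible if and only if the queries are valid for $s+2b$ stragglers.

\begin{remark}
Theorems~\ref{thm:upper}--\ref{thm:transition} hold in the presence of $b$ byzantine workers, with $s$ replaced by $s+2b$ throughout. They also hold for vector-valued polynomials, since validity can be checked one component at a time.
\end{remark}

\section{Conclusion}

For polynomials of fixed degree over large fields and $s=o(m)$ stragglers, we located the number of inputs at which locality-based coded computation begins to pay off in the worst case. Far below $sm^{d-1}$ inputs, no choice of queries improves on LCC by a constant factor. Far above it, the parity scheme has vanishing relative overhead. We have not determined the worker threshold inside the window $k=\Theta(sm^{d-1})$, and we have not optimized the dependence on $d$ and $\eps$ in the lower bounds. The behavior in that window, and the case of a degree that grows with $m$, remain open.

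\end{document}
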